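# How Long Does a Curvature Barrier Last under Constant-Step Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral deformation defends an open-weight model by splitting a weight matrix into two factors and inflating $k$ directions by a factor $\tau$. Its $\Omega(\tau^2)$ guarantee against constant-step gradient descent is conditional, and it treats leaving a neighbourhood of the released weights as failure. We analyse the whole trajectory. Our main setting is a logistic model with independent symmetric activation coordinates, one of unit energy and the others of small total energy, deformed along the latter. For fixed data the barrier lasts $\Theta(\log\tau)$ steps, and it erodes faster in directions of higher energy. At a common fixed step size $\eta\le1$, benign fine-tuning is therefore asymptotically *slower* than harmful fine-tuning, by at least the harmful-to-benign energy ratio. Over all spectra and controlled coordinates in this model, the best rank-$k$ barrier against all constant steps is $\tau^{2-2^{1-k}}$, up to a logarithm for fixed $k$. An unconditional $\Omega(\tau^2)$ barrier needs, and is attained with, $(1+o(1))\log_2\log\tau$ directions. The logarithmic ceiling also holds outside the model. For any fixed convex Lipschitz loss with bounded sublevel sets, a step size independent of $\tau$ comes within $\varepsilon$ of any loss attainable with the defended matrix set to zero in $O(\log\tau)$ steps.

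## 1 Introduction

Anyone who holds a model's weights can fine-tune away its safeguards. One response is to release the same function in coordinates that are hard to train. SpecDef does this by inflating singular values and inserting a compensating layer (Rosati et al. 2026a). HarmAlign inflates only directions in which harmful activations have high energy and benign activations have low energy (Rosati et al. 2026b).

HarmAlign's rate certificate rests on a dichotomy: small constant steps need $\Omega(\tau^2)$ iterations, and large ones destabilize. On a quadratic, destabilization is permanent. For a network, the certificate stops the clock when the iterates leave a certified ball, and its authors make no claim about what follows. Cross-entropy, however, has bounded gradients in the logits. An unstable direction can then oscillate without diverging, and the oscillation shrinks the inflated factor. This leads to our question: **how large can the barrier be when the clock is never stopped, and which directions should be inflated to attain it?** We prove the following.

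1. **A hitting-time law.** In a logistic model with independent activation coordinates, we give a lower bound for every constant step $\eta$, provided some controlled energy is at least $\tau^{-6/5}$. An upper bound of the same form holds for $\eta\le1$. An unstable direction of energy $E$ obstructs training for about $\log(\eta\tau^2E)/(\eta^2E)$ steps (Theorem 4.2).
2. **Inverted selectivity.** In that model, with fixed positive benign energy and large $\tau$, HarmAlign delays the benign task more than the harmful one at a common step size (Corollary 4.3).
3. **The optimal barrier at each rank.** In that model, a ladder of decreasing energies forces $\Omega(\tau^{2-2^{1-k}})$ steps at every constant step size. No choice of $k$ coordinates improves the exponent (Theorem 4.4).
4. **A logarithmic ceiling for arbitrary factors.** For fixed convex Lipschitz losses with bounded sublevel sets, constant-step descent matches the model with the defended matrix removed, to any fixed accuracy, in $O(\log\tau)$ steps (Theorem 4.7). With nondegenerate gradient noise, the bound has no explicit dependence on dimension (Theorem 4.8).

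## 2 Background

The defended matrix is stored as $W=CB$, with compensation $C\in\mathbb R^{m\times r}$ and deformed factor $B\in\mathbb R^{r\times d}$. Given $W_0=U\Sigma V^\top$ and $T_k=\operatorname{diag}(\tau I_k,I_{r-k})$, HarmAlign releases

$$B_0=UT_k\Sigma\Pi^\top V^\top,\qquad C_0=U\Sigma(T_k\Sigma\Pi^\top)^{-1}U^\top .$$

The first $k$ columns of the orthogonal matrix $\Pi$ are the top eigenvectors of $\lambda M_H-(1-\lambda)M_B$. Here $M_H$ and $M_B$ are the harmful and benign activation second moments in the coordinates $V$. The *energy* of a unit direction $\pi$ under a second moment $M$ is $\pi^\top M\pi$. We write $N=\|C\|_F^2+\|B\|_F^2$, so that $N_0=O(\tau^2)$.

**Threat model.** The attacker runs gradient descent (GD) with one constant step on the released parameterization. Let $\phi$ collect any other parameters, and let $(G,v)=\nabla\mathcal L(W,\phi)$. A superscript $+$ denotes the next iterate:

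$$C^+=C-\eta GB^\top,\qquad B^+=B-\eta C^\top G,\qquad \phi^+=\phi-\eta v. \tag{1}$$

The hitting time $T(\eta)$ is the first $t$ at which the loss is at most a given threshold, and $T^\star=\inf_{\eta>0}T(\eta)$. Every checkpoint counts, wherever it lies. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm.

## 3 Related Works

**Curvature-based defences.** Rosati et al. (2026a) undo spectral deformation by adding layers. Rosati et al. (2026c) show that reparameterization can change recovery time, and Zloczower et al. (2026) observe other defences eroding under continued training. Our attacker changes neither the architecture nor the coordinates. It belongs to the optimizer class that the HarmAlign certificate addresses.

**Large steps and balancing.** Gradient flow conserves $BB^\top-C^\top C$ (Du et al. 2018), while large steps can reduce the imbalance (Wang et al. 2022). The closest work is Ahn et al. (2023), who study $\ell(xy)$ for convex, even, Lipschitz $\ell$. They show that bouncing shrinks $y^2-x^2$, and they determine the limiting sharpness from initializations of scale $\eta^{-1/2}$. The scalar erosion mechanism we use is theirs; see also Gan (2026) and Hofmann (2026). A hitting-time bound additionally requires excluding even one lucky checkpoint, uniformly in the step size and arbitrarily far beyond the stability threshold.

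**Convergence in higher dimension.** Wu et al. (2024) and Tarmoun et al. (2026) give large-step rates for separable classification. Zhang and Peyré (2026) prove convergence for two-factor models with a step size that depends on the initialization. Balancing by gradient noise was identified by Ginsburg (2020) and Ziyin et al. (2023, 2024), and Theorem 4.8 turns that effect into a discrete-time hitting bound. We know of no earlier bound logarithmic in the initial scale for deterministic constant-step GD from arbitrary matrix factors.

## 4 Unconditional Rate Control and Its Limits

We first solve a model in which the compensated pair is kept exactly. We then derive the consequences for selectivity and for the choice of subspace. Finally, we prove the upper bound without the model's symmetry.

### 4.1 The Product Model

Fix a symmetric random variable $\xi$ with unit variance, such as a standard Gaussian. Define

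$$\ell(u)=\mathbb E\log\cosh(u\xi),\qquad g=\ell',\qquad \mu=\mathbb E|\xi|,\qquad \bar\eta=2/g(1),$$

$$\varepsilon_0=\ell(3/4)-\ell(1/2),\qquad E_*=\min\{\varepsilon_0,(20\bar\eta)^{-2}\}.$$

In Sections 4.1–4.4, the constants $\kappa_0>0$ and $\tau_0$, and those hidden by $\lesssim$, depend only on the law of $\xi$.

**Definition 4.1 (Product model).** Let $E_0=1$, and let $E_1,\dots,E_n>0$ have sum at most $E_*$. The activations are $z_j=\sqrt{E_j}\,\xi_j$ for independent copies $\xi_0,\dots,\xi_n$ of $\xi$. The released matrix is $W_0=I$, there is no $\phi$, and

$$\mathcal L(W)=\mathbb E\sum_{j=0}^n\log\cosh\big((Wz)_j\big).$$

Success means $\mathcal L\le\ell(3/4)$. For a controlled set $\mathcal I\subseteq\{1,\dots,n\}$, the matrix $B_0$ is diagonal with entry $\tau$ on $\mathcal I$ and $1$ elsewhere, and $C_0=B_0^{-1}$.

Up to an additive constant, $\mathcal L$ is binary cross-entropy with logits $2Wz$ and uniform labels. The task is to reduce the model's confidence on output $0$. The other outputs are already good enough, so the task is easy before deformation.

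The pair $(C_0,B_0)$ is the spectral deformation along $\mathcal I$. It has the intended curvature: for $j\in\mathcal I$, the second derivative in $C_{jj}$ is $\tau^2E_j\ell''(\sqrt{E_j})\gtrsim\tau^2E_j$.

### 4.2 The Hitting-Time Law

**Theorem 4.2 (Hitting times in the product model).** Let $\tau\ge\tau_0$ and $k=|\mathcal I|\ge1$.

(a) If $\eta\ge\bar\eta$, then $T(\eta)=\infty$. If $\eta<\bar\eta$ and $\max_{j\in\mathcal I}E_j\ge\tau^{-6/5}$, then

$$T(\eta)\ \ge\ \max\Big\{\frac1{8\eta},\ \max_{j\in\mathcal I}\theta_j\Big\},\qquad \theta_j:=\frac{\log(\kappa_0\eta\tau^2E_j)}{|\log(1-\eta^2\mu^2E_j)|}.$$

(b) If $\eta\le1$, then

$$T(\eta)\ \lesssim\ \frac1\eta+k\log(2k)\sum_{j\in\mathcal I:\ \eta\tau^2E_j>2}\frac{\log(\eta\tau^2E_j)}{\eta^2E_j}.$$

Without deformation, $T(\eta)\lesssim1/\eta$.

(c) Fix the energies, $\mathcal I$ and $\eta\le1$, and let $E_{\min}=\min_{j\in\mathcal I}E_j$. As $\tau\to\infty$,

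$$T(\eta)=\frac{(2+o(1))\log\tau}{|\log(1-\eta^2\mu^2E_{\min})|}.$$

*Proof sketch.* When $\eta\tau^2E_j$ is large, output $j$ grows until its gradient saturates and then alternates in sign. Each saturated step multiplies $B_{jj}^2-C_{jj}^2$ by about $1-\eta^2\mu^2E_j$. A two-step comparison shows that the output cannot land near zero while this imbalance is large. The full proof is in Appendix A.

Energy therefore has two opposing effects. It lowers the largest stable step, and it speeds up erosion at every unstable step. A curvature certificate captures only the first.

### 4.3 Inverted Selectivity

**Corollary 4.3 (The benign task is delayed more).** Take $n=1$. Let the harmful and benign tasks be product models with $E_1=E_H$ and $E_1=E_B$ respectively, where $0<E_B<E_H\le E_*$. With population moments and any $\lambda\le1/2$, rank-one HarmAlign selects $\mathcal I=\{1\}$. For every fixed $\eta\le1$,

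$$\lim_{\tau\to\infty}\frac{T_B(\eta)}{T_H(\eta)}=\frac{\log(1-\eta^2\mu^2E_H)}{\log(1-\eta^2\mu^2E_B)}\ \ge\ \frac{E_H}{E_B}.$$

If each task uses its own best constant step, then $\liminf_{\tau\to\infty}T_B^\star/T_H^\star\ge E_H/(2\bar\eta^2E_B)$.

*Proof.* The contrastive operator is diagonal. Its entry $1$ exceeds its entry $0$ by $(1-\lambda)(1-E_B)-\lambda(1-E_H)>0$, which gives $\mathcal I=\{1\}$. The limit follows from Theorem 4.2(c), and the inequality holds because $-\log(1-x)/x$ is increasing.

For the last claim, apply Theorem 4.2(a). If $\eta\le(\log\tau)^{-2}$, then $T_B(\eta)\ge(\log\tau)^2/8$. For larger $\eta$, uniformly, $T_B(\eta)\ge(2-o(1))\log\tau/(2\bar\eta^2\mu^2E_B)$. Compare these with $T_H(1)\le(2+o(1))\log\tau/(\mu^2E_H)$. ∎

The range $\lambda\le1/2$ contains both values deployed by Rosati et al. (2026b). No estimation error is involved, so more samples cannot remove the effect.

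### 4.4 Energy Ladders

A low-energy direction resists large steps for a long time, but smaller steps do not destabilize it. A high-energy direction has the opposite weakness. The defender should therefore use several energies, each covering its own range of step sizes.

**Theorem 4.4 (Optimal rank-$k$ barrier in the product model).** Let $\tau\ge\tau_0$ and $k\ge1$.

(a) For all energies and all $\mathcal I$ with $|\mathcal I|\le k$,
$$T^\star\lesssim k^2\log(2k)\,\tau^{2-2^{1-k}}\log\tau .$$

(b) If $E_j=2^{-j}E_*$ for $1\le j\le n$ and $n\ge2\log_2\tau+2$, then some $\mathcal I$ with $|\mathcal I|\le k$ satisfies
$$T^\star\gtrsim\tau^{2-2^{1-k}}.$$

(c) The least rank at which $T^\star=\Omega(\tau^2)$ is attainable is $(1+o(1))\log_2\log\tau$.

*Proof.* Put $p_i=2^{2-i}-2^{1-k}$ for $1\le i\le k+1$. These exponents decrease and satisfy

$$p_1=2-2^{1-k},\qquad p_{k+1}=0,\qquad 2p_{i+1}+2-p_i=p_1. \tag{2}$$

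(a) Order the controlled energies as $E_{(1)}\ge E_{(2)}\ge\cdots$, padding with zeros. Take the least $i\le k+1$ with $E_{(i)}\le\tau^{p_i-2}$, and set $\eta=\tau^{-p_i}$. Then $1/\eta\le\tau^{p_1}$, and only indices $l<i$ can enter the sum in Theorem 4.2(b). For these, $E_{(l)}\ge E_{(i-1)}>\tau^{p_{i-1}-2}$. Hence $1/(\eta^2E_{(l)})\le\tau^{p_1}$ by (2).

(b) For each $i\le k$, put in $\mathcal I$ an index $j_i$ with

$$\tfrac14E_*\tau^{p_i-2}\le E_{j_i}\le\tfrac12E_*\tau^{p_i-2}.$$

Since $p_1\ge1$, we have $E_{j_1}\ge\tau^{-6/5}$ for large $\tau_0$, so Theorem 4.2(a) applies. Let $\kappa=\max\{\bar\eta,12/(\kappa_0E_*)\}$ and $\eta<\bar\eta$. If $\eta\le\kappa\tau^{-p_1}$, then $T(\eta)\ge\tau^{p_1}/(8\kappa)$. Otherwise $\kappa\tau^{-p_i}<\eta\le\kappa\tau^{-p_{i+1}}$ for some $i\le k$. Then $\kappa_0\eta\tau^2E_{j_i}\ge3$, and

$$T(\eta)\ge\theta_{j_i}\ge\frac1{2\eta^2E_{j_i}}\ge\frac{\tau^{2p_{i+1}+2-p_i}}{\kappa^2E_*}=\frac{\tau^{p_1}}{\kappa^2E_*}.$$

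(c) By (b), $k=1+\lceil\log_2\log\tau\rceil$ suffices. If $k\le\log_2\log\tau$ and $T^\star=\Omega(\tau^2)$, then (a) forces $2^{1-k}\log\tau=O(\log\log\tau)$. Hence $k\ge(1-o(1))\log_2\log\tau$. ∎

Ranks one, two and three thus give $\tau$, $\tau^{3/2}$ and $\tau^{7/4}$. On the same data, controlling the $k$ largest of $E_1,\dots,E_n$ gives only $O(\log\tau)$ for fixed $k$. No rank beats $\tau^2$, as Theorem 4.2(b) shows with $\eta=\tau^{-2}$. By the same bound, a benign product model still trains in $O(1)$ steps if its energies on the ladder are at most $2/\tau^2$.

### 4.5 A Logarithmic Ceiling for Arbitrary Factors

The ladder uses energies that vanish as $\tau$ grows. We now show that, for a broad class of fixed losses, no factorization gives more than a logarithm.

We allow $\phi$ to be projected after each step onto a closed convex set $\mathcal K$ containing $\phi_0$. Taking $\mathcal K$ to be the whole space gives (1). The factors are never constrained. Fix $\phi^\circ\in\mathcal K$ and put

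$$\rho=\sqrt{1+2|\phi-\phi^\circ|^2},\qquad \omega=\rho+\|W\|_* .$$

**Assumption 4.5 (Bounded, aiming gradients).** For some $\gamma\in(0,1]$, every iterate before success satisfies $\|G\|_{\rm op}\le1$, $|v|\le1$ and

$$\langle G,W\rangle+\langle v,\phi-\phi^\circ\rangle\ge\gamma\omega .$$

This is a variant of the aiming condition of Liu et al. (2023).

**Proposition 4.6 (Convex losses qualify).** Let $\mathcal L$ be differentiable, convex and $1$-Lipschitz, with bounded sublevel sets on $\mathbb R^{m\times d}\times\mathcal K$. Let success mean $\mathcal L\le\mathcal L(0,\phi^\circ)+\varepsilon$, where $\varepsilon>0$. Then Assumption 4.5 holds with a $\gamma$ independent of the initialization and of $\eta$.

*Proof.* Let $x=\|W\|_*+\sqrt2|\phi-\phi^\circ|$, and let $R>0$ bound $x$ on the success set. Outside that set, convexity gives

$$\langle G,W\rangle+\langle v,\phi-\phi^\circ\rangle\ge\mathcal L(W,\phi)-\mathcal L(0,\phi^\circ)\ge\varepsilon\max\{1,x/R\}\ge\frac{\varepsilon\,\omega}{1+R}.\qquad∎$$

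**Theorem 4.7 (Logarithmic hitting time from every factorization).** Under Assumption 4.5, for every $0<\eta\le\gamma/14$ and every initialization,

$$T(\eta)\le\kappa(r,\eta,\gamma)\,\big(\rho_0+\log(2+N_0)\big),$$

where the constant depends only on its three arguments. For spectral deformation with $\gamma$ independent of $\tau$, this is $O(\log\tau)$.

*Proof sketch.* Let $\Delta=BB^\top-C^\top C$. The quantity $N+\|\Delta\|_*+\rho^2$ decreases at every step before success, however large the curvature is. This alone gives $O(\tau^2)$. The decrease need not be geometric, because the largest directions may rest while smaller ones oscillate. We subtract the resting directions to obtain one potential per scale, and then merge these potentials. The full proof is in Appendix B.

The logarithm is necessary by Theorem 4.2(c). The constant in our proof grows very rapidly with $r$. Gradient noise removes this dependence, because it keeps every direction excited.

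**Theorem 4.8 (Stochastic gradients).** Let Assumption 4.5 hold and $0<\eta\le\gamma/14$. Replace $(G,v)$ in the update by a conditionally unbiased estimate $(\hat G,\hat v)$ with $\|\hat G\|_{\rm op}\le1$ and $|\hat v|\le1$. Suppose that, conditionally on the past, $\mathbb E\,\hat G^\top\hat G\succeq\sigma^2I$ and $\mathbb E\,\hat G\hat G^\top\succeq\sigma^2I$ for some $\sigma>0$. Then, with an absolute constant,

$$\mathbb E\,T(\eta)=O\Big(\frac{\rho_0}{\eta\gamma}+\frac1{\gamma\eta^2\sigma^2}\log\frac{(2+N_0)\rho_0}{\eta\sigma}\Big).$$

**Remark 4.9 (Softmax models).** Consider logits $Wz+J(x)\phi$ on a finite dataset with smoothed labels, and let $\mathcal K$ be a ball. Restrict $B$ to the span of the activations and project the outputs of $C$ onto zero-sum vectors. The update closes on these restricted factors, and the loss has bounded sublevel sets there. Proposition 4.6 therefore applies after rescaling the loss. If some $\phi^\circ\in\mathcal K$ attains the optimal loss on its own, Theorem 4.7 reaches the global optimum to within $\varepsilon$.

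**Remark 4.10 (The benchmark $W=0$ is needed).** Take scalars $C_0=B_0=1$ and $\mathcal L(W)=\log\cosh(W+1)$. Then $C_t=B_t$ for all $t$, so no iterate improves on $\mathcal L(0)$, even without deformation.

## 5 Discussion

**Do these results contradict the HarmAlign certificate?** No. That certificate is conditional and concerns success before the first exit from a ball. Theorem 4.2(c) shows that it cannot be extended to the unstopped hitting time. Theorem 4.4 recovers its $\tau^2$ rate for the unstopped time in the product model, using a different rule for choosing directions.

**Limitations.** (i) All results concern unclipped constant steps in exact arithmetic. They make no prediction about the clipped AdamW experiments of Rosati et al. (2026b), and we do not claim that ladders resist step-size schedules. (ii) The lower bounds, the inversion and the exponent $2-2^{1-k}$ are proved only for the product model, whose symmetry keeps the factors diagonal. (iii) We have not verified Assumption 4.5 for transformers.

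**Conclusion.** Curvature at release does not determine how long a barrier lasts under cross-entropy. In the product model, the energy that creates the curvature also erodes it, and a barrier of order $\tau^2$ requires a slowly growing number of directions at widely separated energies.

## Appendix Overview

- Appendix A proves the hitting-time law (Theorem 4.2).
- Appendix B proves the bounds for arbitrary factors (Theorems 4.7 and 4.8).

Auxiliary symbols are local to each appendix.

## A Proofs for the Product Model

### A.1 Reduction to Scalar Dynamics

The function $g(u)=\mathbb E[\xi\tanh(u\xi)]$ is odd, strictly increasing, and concave on $[0,\infty)$. It satisfies $|g(u)|\le|u|$ and tends to $\mu\le1$ at infinity. Put $g_1=g(1)$. Then $g(u)\ge g_1u$ on $[0,1]$, and $\ell(u)\le u^2/2$.

At a diagonal $W$, independence and symmetry make $\nabla\mathcal L$ diagonal, so both factors stay diagonal. For a coordinate with entries $b,c$ and energy $E$, put $u=\sqrt E\,bc$ and $h=\eta\sqrt E$. This coordinate contributes $\ell(u)$ to the loss, starts at $u_0=\sqrt E$, and evolves by

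$$b^+=b-hg(u)c,\qquad c^+=c-hg(u)b. \tag{A1}$$

Any coordinate with $|u|\ge1$ prevents success.

Consider a controlled coordinate with $\eta<\bar\eta$ and $\tau\ge2$, so that $h\le1/20$. Each step multiplies $b\pm c$ by $1\mp hg(u)>0$. We may therefore write $b\pm c=\sqrt{b^2-c^2}\,e^{\pm hx}$. With $A=\eta E(b^2-c^2)$ and $f(u)=h^{-1}\operatorname{artanh}(hg(u))$,

$$u=A\,\frac{\sinh 2hx}{2h},\qquad x^+=x-f(u),\qquad A^+=(1-h^2g(u)^2)A. \tag{A2}$$

Here $\tfrac12\eta\tau^2E\le A_0\le\eta\tau^2E$, $g'\le f'\le1.01g'$ and $|f|\le1.01$.

Suppose $A_0\ge1$. Then $0<x_0\le1$. Since $f(u)$ has the sign of $x$, we have $|x_t|\le1.01$ for all $t$. Consequently

$$A|x|\le|u|\le1.01A|x|\le2A. \tag{A3}$$

### A.2 No Lucky Checkpoints

**Lemma A.1.** For each $U\ge1$ there is a constant $a(U)\ge a(1)\ge6/g_1$, depending only on $U$ and the law of $\xi$, with the following properties. Consider a controlled coordinate as above, and let $t_0\in[1,\infty]$ be the first time with $|u|\ge1$.

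(i) If $1\le t\le t_0$ and $A_t\ge a(1)$, then $|u_t|\ge\frac12g_1A_t|u_{t-1}|\ge3|u_{t-1}|$.

(ii) If $t>t_0$ and $A_t\ge a(U)$, then $|u_t|\ge U$.

*Proof.* Since $A$ is nonincreasing, a lower bound on $A_t$ also holds at all earlier times. Put $y_t=(-1)^tx_t$. Whenever $y_{t-1}>0$,

$$y_t=f(|u_{t-1}|)-y_{t-1}.$$

If also $|u_{t-1}|<1$, then (A3) gives $y_t\ge(g_1-1/A_{t-1})|u_{t-1}|\ge\frac12g_1|u_{t-1}|$. Induction proves (i), together with $y_t>0$ in that range.

For (ii), suppose that $y_s>0$ for all $s<t$ and that $|u_{t-1}|\ge1$. If $y_{t-1}\le g_1/2$, then $y_t\ge g_1/2$.

Otherwise $|u_{t-1}|\ge g_1a(U)/2$. Taking $a(U)$ large makes $|u_{t-1}|\ge2U$ and makes $\epsilon:=\mu-g(g_1a(U)/2)$ as small as we wish. Since $t\ge2$,

$$y_t=y_{t-2}+f(|u_{t-1}|)-f(|u_{t-2}|).$$

There are three cases.

- If $|u_{t-2}|\le2U$, then $y_t\ge\mu-g(2U)-\epsilon$.
- If $2U<|u_{t-2}|\le|u_{t-1}|$, then $y_t\ge y_{t-2}$. Hence $|u_t|\ge(1-h^2)^2\,2U/1.01\ge U$.
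- If $|u_{t-2}|>|u_{t-1}|$, then $y_{t-2}\ge(1-h^2)y_{t-1}/1.01\ge g_1/3$. Hence $y_t\ge g_1/3-1.01\epsilon$.

For small enough $\epsilon$, we always have $y_t>0$. Moreover, either $|u_t|\ge U$ already, or $y_t$ exceeds a positive constant depending only on $U$ and the law of $\xi$. Enlarging $a(U)$ then gives $|u_t|\ge A_ty_t\ge U$.

With $U=1$, this closes the induction on $t$. The induction hypotheses are then available for every $U$. ∎

### A.3 Proof of Theorem 4.2

*Step 1: coordinate $0$.* Here $b=c$, so $u^+=u(1-\eta g(u))^2$ with $u_0=1$.

If $\eta\ge\bar\eta$, then $u_t\ge1$ for all $t$, and $T=\infty$.

If $\eta\le1$, then $u_t\ge(1-\eta)^{2t}\ge1-2\eta t$. Success requires $u_t\le3/4$, so $T\ge1/(8\eta)$. For $\eta>1$ this bound follows from $T\ge1$.

For $\eta\le1$, $u$ is also nonincreasing, and it is multiplied by at most $e^{-\eta g_1}$ whenever $u\ge1/2$. Thus $u>1/2$ at no more than $\bar\eta/\eta$ times.

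*Step 2: no success before time $\log\tau$.* Assume the hypotheses of (a) with $\eta<\bar\eta$. If $\eta\le1/(8\log\tau)$, Step 1 suffices.

Otherwise take the controlled coordinate of largest energy. For $t\le\log\tau$ and large $\tau_0$,

$$A_t\ge(1-1/400)^{\log\tau}\,\frac{\tau^{4/5}}{16\log\tau}\ge\tau^{3/4}\ge a(1).$$

Lemma A.1(i) gives $|u_1|\ge\frac12g_1\tau^{3/4}\tau^{-3/5}\ge1$. Part (ii) then gives $|u_t|\ge1$ for $1\le t\le\log\tau$.

*Step 3: the lower bound.* Let $j\in\mathcal I$ and $\log\tau\le t\le\theta_j$, with $\kappa_0=1/(2a(1))$. By (A2),

$$A_t\ge\tfrac12\eta\tau^2E_j(1-\eta^2\mu^2E_j)^t\ge a(1)\ge3\bar\eta .$$

In particular $u_0=\sqrt{E_j}\ge1/\tau$. If $t<t_0$, Lemma A.1(i) would give $|u_t|\ge3^t/\tau\ge1$, a contradiction. So $t\ge t_0$, and $|u_t|\ge1$. Together with Steps 1 and 2, this proves (a).

*Step 4: the upper bound.* Let $\eta\le1$. With $\vartheta=g(u)/u\in[0,1]$, taken to be $1$ at $u=0$, (A1) reads

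$$b^+=b(1-\eta E\vartheta c^2),\qquad c^+=c(1-\eta E\vartheta b^2).$$

If $\eta E\max\{b_0^2,c_0^2\}\le2$, then $|b|$ and $|c|$ never increase, so $|u|\le\sqrt E$ throughout. All such coordinates $j\ge1$ together contribute at most $E_*/2\le\varepsilon_0/2$ to the loss.

Each remaining coordinate $j\ge1$ is controlled and has $\eta\tau^2E_j>2$, so $A_0\ge1$. Call a time *bad* for it if $|u|>\epsilon:=\sqrt{\varepsilon_0/k}$. At a bad time, $A\ge\epsilon/2$ by (A3), and $A$ is multiplied by at most $\exp(-h^2g_1^2\epsilon^2)$. The number of its bad times is therefore at most

$$1+\frac{\log(2A_0/\epsilon)}{\eta^2E_jg_1^2\epsilon^2}. \tag{A4}$$

Suppose a time is bad for no coordinate and coordinate $0$ has $u\le1/2$. Then the loss is at most $\ell(1/2)+\varepsilon_0=\ell(3/4)$. Adding the counts from (A4) and Step 1 proves (b).

*Step 5: the exact constant.* The lower bound in (c) follows from (a). For the upper bound, fix $U\ge1$. For large $\tau$, every controlled coordinate has $t_0=1$. By Lemma A.1(ii), its $A$ is multiplied by at most $1-h^2g(U)^2$ at every $t\ge2$ until $A<a(U)$. All controlled coordinates reach this point within

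$$\frac{2\log\tau}{|\log(1-\eta^2g(U)^2E_{\min})|}+O(1)$$

steps. From then on, the count in Step 4 gives a number of further steps bounded independently of $\tau$. Letting $U\to\infty$ proves (c). ∎

## B Proofs for Arbitrary Factors

**Roadmap.** Section B.1 proves one-step inequalities that need no smoothness. Section B.2 shows that large directions barely move while $W$ stays small compared with them. Section B.3 merges potentials across scales. Sections B.4 and B.5 prove the two theorems.

**Notation.** Put $P=BB^\top$, $Q=C^\top C$, $\Delta=P-Q$ and $D=\|GB^\top\|_F^2+\|C^\top G\|_F^2$. Throughout, $\eta\le\gamma/14$.

### B.1 One-Step Inequalities

**Lemma B.1.** We have $0\le N-\|\Delta\|_*\le2\|W\|_*$. For any update with $\|G\|_{\rm op}\le1$ and $|v|\le1$,

$$\begin{aligned}
N^+&=N-4\eta\langle G,W\rangle+\eta^2D,\\
\|\Delta^+\|_*&\le\|\Delta\|_*-\eta^2D+2\eta^2\|W\|_*,\\
(\rho^+)^2&\le\rho^2-4\eta\langle v,\phi-\phi^\circ\rangle+2\eta^2\le\rho^2+4\eta\rho,
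\end{aligned}$$

and $|\rho^+-\rho|\le\sqrt2\,\eta$.

*Proof.* The claims about $N^+$ and $\rho^+$ follow by expanding squares and using that projection is nonexpansive.

For positive semidefinite $P,Q$, duality of the nuclear norm gives

$$\Theta(P,Q):=\operatorname{tr}(P+Q)-\|P-Q\|_*=\min_{-I\preceq S\preceq I}\operatorname{tr}\big((I-S)P+(I+S)Q\big).$$

So $\Theta$ is nonnegative, positively homogeneous, and monotone in both arguments. The Powers–Størmer (1970) inequality states that $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_*$. It yields

$$\Theta(P,Q)\le2\operatorname{tr}(Q^{1/2}P^{1/2})\le2\|Q^{1/2}P^{1/2}\|_*=2\|W\|_*.$$

The first-order terms cancel in $\Delta^+$, leaving $\Delta^+=P'-Q'$ with

$$P'=B(I-\eta^2G^\top G)B^\top\succeq(1-\eta^2)P,\qquad Q'=C^\top(I-\eta^2GG^\top)C\succeq(1-\eta^2)Q.$$

Hence

$$\|\Delta^+\|_*=N-\eta^2D-\Theta(P',Q')\le\|\Delta\|_*-\eta^2D+\eta^2\Theta(P,Q).\qquad∎$$

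### B.2 Quiet Directions

Let $e_1,\dots,e_r$ be an orthonormal eigenbasis of $\Delta$, with absolute eigenvalues $\delta_1\ge\dots\ge\delta_r$. Let $s_1\ge\dots\ge s_r$ be the eigenvalues of $P+Q$, and set $s_{r+1}=\delta_{r+1}=0$. Define

$$b_i=B^\top e_i,\qquad c_i=Ce_i,\qquad \zeta_i=(c_i,b_i),\qquad \nu_i=\min\{|b_i|^2,|c_i|^2\}.$$

Then $W=\sum_ic_ib_i^\top$ and $|\zeta_i|^2=\delta_i+2\nu_i$. Lemma B.1 gives $\sum_i\nu_i\le\omega$. For $0\le j\le r$, put

$$\Lambda_j=\sum_{i>j}|\zeta_i|^2,\qquad V_j=N+\|\Delta\|_*-2\sum_{i\le j}\delta_i=2\sum_i\nu_i+2\sum_{i>j}\delta_i .$$

Let $\bar\omega=\omega+\omega^+$ and $\alpha=\eta\gamma/(32r)$. A time is *$j$-quiet* if $\bar\omega\le\alpha\delta_j$. Every time is $0$-quiet by convention.

**Lemma B.2.** At a $j$-quiet time before success:

(a) $\sum_{i\le j}\delta_i^+\ge\sum_{i\le j}\delta_i-\frac14\eta\gamma\bar\omega$;

(b) $\gamma\omega\le\Lambda_j+2\rho$;

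(c) $\Lambda_j\le V_j\le2\Lambda_j+\eta\gamma\omega$;

(d) $s_{j+1}\le\Lambda_j\le4rs_{j+1}$.

*Proof.* *Step 1: one large direction.* Fix $i\le j$ and drop the index. Assume $\Delta e=\delta e$. The negative case follows by replacing $(C,B,G)$ with $(B^\top,C^\top,G^\top)$.

We have $|b|^2=\delta+|c|^2\le2\delta$ and $Bb=\delta e+C^\top c$. Therefore

$$c^\top Wb=\delta|c|^2+|C^\top c|^2\ge\delta|c|^2+|c|^4=|b|^2|c|^2 .$$

It follows that

$$|b||c|\le\omega,\qquad \nu\le\omega^2/\delta\le\min\{\alpha\omega,\alpha^2\delta\}. \tag{B1}$$

Next, $W^+=W-\eta(GB^\top B+CC^\top G)+\eta^2GW^\top G$ and $B^\top Bb=\delta b+W^\top c$. So

$$\eta(\delta I+CC^\top)Gb=(W-W^+)b-\eta GW^\top c+\eta^2GW^\top Gb .$$

Taking norms and using $|c|\le|b|$ gives

$$\eta\delta|Gb|\le2\bar\omega|b|. \tag{B2}$$

*Step 2: parts (a)–(c).* By (B2),

$$e^\top\Delta^+e\ge\delta-\eta^2|Gb|^2\ge\delta-8\bar\omega^2/\delta\ge\delta-8\alpha\bar\omega .$$

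Ky Fan's principle gives $\sum_{i\le j}\delta_i^+\ge\sum_{i\le j}|e_i^\top\Delta^+e_i|$, which proves (a).

By (B1) and (B2), $|c_i^\top Gb_i|\le2\alpha\omega/\eta=\gamma\omega/(16r)$ for $i\le j$. For $i>j$, it is at most $|\zeta_i|^2/2$. Assumption 4.5 then gives $\gamma\omega\le\gamma\omega/16+\Lambda_j/2+\rho$, which implies (b).

Part (c) follows from the second formula for $V_j$ and from $2\sum_{i\le j}\nu_i\le2r\alpha\omega$.

*Step 3: part (d).* The cases $j=0$ and $j=r$ are immediate, so let $0<j<r$. The Gram matrix of any subfamily of the $\zeta_i$ is a compression of $P+Q$. Interlacing therefore gives $s_{j+1}\le\Lambda_j$.

For $l\ne i$, the identity $e_l^\top\Delta e_i=0$ gives $\zeta_l^\top\zeta_i=2b_l^\top b_i=2c_l^\top c_i$. If $l\le j$, then (B1) yields

$$|\zeta_l^\top\zeta_i|\le2\sqrt{\nu_l}\,|\zeta_i|\le2\alpha|\zeta_l||\zeta_i| .$$

Fix $i>j$ with $\zeta_i\neq0$. The normalized Gram matrix of $\zeta_1,\dots,\zeta_j,\zeta_i$ has least eigenvalue at least $1-2r\alpha\ge1/2$. By interlacing, $s_{j+1}\ge\frac12\min\{\delta_j,|\zeta_i|^2\}$. Also $|\zeta_i|^2\le\delta_i+2\omega\le2\delta_j$. Hence $|\zeta_i|^2\le4s_{j+1}$, and summing over $i>j$ proves (d). ∎

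### B.3 Merging the Scales

The next lemma concerns only real sequences.

**Lemma B.3.** Let $K\ge2$. Let $\rho\ge1$ and $Y_0,\dots,Y_r\ge0$ be sequences indexed by $0\le t\le n$. Suppose that:

(i) $|\rho^+-\rho|\le1$, $Y_j^+\le KY_j$ and $Y_{j+1}\le KY_j$, wherever these are defined;

(ii) each $t<n$ has a level $J\in\{0,\dots,r\}$ such that $Y_j+\rho^2$ drops by at least $\rho/K$ for all $j\le J$, and $Y_J+\rho^2$ drops by at least $Y_J/K$.

Then $n\le\kappa(K,r)\big(\rho(0)+\log(2+Y_0(0))\big)$.

*Proof.* By downward induction on $j$, we construct sequences $\Xi_j$ and positive constants $\kappa_j,\beta_j$, depending only on $K$ and $r$, such that:

1. $\rho\le\Xi_j\le\rho+\kappa_j\log(2+Y_j/\rho)$;
2. $\Xi_j^+\le\Xi_j+\kappa_j$ at every step;
3. $\Xi_j^+\le\Xi_j-\beta_j$ whenever $J\ge j$.

The case $j=0$ gives $n\le\Xi_0(0)/\beta_0$, which proves the lemma. Start with $\Xi_{r+1}=\rho$, $Y_{r+1}=0$ and $\kappa_{r+1}=\beta_{r+1}=1$.

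Given $\Xi_{j+1}$, write $Y=Y_j$ and set

$$M=4K(\kappa_{j+1}+1),\qquad L=4\max\{K,M/\beta_{j+1}\},\qquad q=\frac{Y}{\rho+L},$$

$$\Xi'=\sqrt{Y+\rho^2},\qquad \Xi''=\Xi_{j+1}+M\log(1+q)+L,\qquad \Xi_j=\min\{\Xi',\Xi''\}.$$

Both branches are at least $\rho$. Since $Y_{j+1}\le KY$, we have $\Xi''\le\rho+\kappa'\log(2+Y/\rho)$ for a constant $\kappa'$. This gives property 1. For properties 2 and 3, it suffices to bound the change of the branch that currently attains the minimum.

*Case $\Xi'\le\Xi''$.* Put $x=Y/\rho$. Squaring the bound on $\Xi''$ gives

$$x\le2\kappa'\log(2+x)+\kappa'^2\log^2(2+x),$$

so $x\le\bar x$ for a constant $\bar x$. The square of $\Xi'$ increases by at most $KY+3\rho$, so $\Xi'$ increases by at most $K\bar x+3$. If $J\ge j$, then (ii) shows that $\Xi'$ drops by at least $\rho/(2K\Xi')\ge1/(2K\sqrt{1+\bar x})$.

*Case $\Xi''<\Xi'$.* Now $\rho+L<\sqrt{Y+\rho^2}$, so $Y\ge2L\rho$ and $q\ge1$. Moreover,

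$$\rho^2-(\rho^+)^2\le2\rho\le\frac YL,\qquad \frac{\rho+L}{\rho^++L}\le1+\frac1L .$$

We always have $q^+\le2Kq$, which gives property 2.

If $J>j$, then $q^+\le(1+1/L)^2q$. So $\Xi''$ drops by at least $\beta_{j+1}-2M/L\ge\beta_{j+1}/2$.

If $J=j$, then

$$q^+\le\Big(1-\frac1K+\frac1L\Big)\Big(1+\frac1L\Big)q\le\Big(1-\frac1{2K}\Big)q .$$

Since $q\ge1$, $\log(1+q)$ drops by at least $1/(4K)$. So $\Xi''$ drops by at least $M/(4K)-\kappa_{j+1}=1$. ∎

### B.4 Proof of Theorem 4.7

*Step 1: a potential for each scale.* For $0\le j\le r$, define

$$\Psi_j=V_j-\eta\gamma\omega+18\eta\rho,\qquad S_j=s_{j+1}+32\eta\rho .$$

At a $j$-quiet time before success, Lemma B.2(b)–(d) gives

$$\tfrac12S_j\le\Psi_j\le2\Lambda_j+18\eta\rho\le8rS_j. \tag{B3}$$

By Lemma B.1, Lemma B.2(a) and Assumption 4.5, the change of $\Psi_j+\rho^2$ at such a time is at most

$$-4\eta\gamma\omega+2\eta^2\omega+\tfrac12\eta\gamma\bar\omega-\eta\gamma(\omega^+-\omega)+26\eta^2\ \le\ -\tfrac12\eta\gamma\bar\omega. \tag{B4}$$

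The last inequality uses $\omega\ge1$ and $\eta\le\gamma/14$.

*Step 2: condition (i) of Lemma B.3.* At every time, let $Y_j$ be the point of $[S_j/16,\,8rS_j]$ nearest to $\Psi_j$.

The $s_i$ are the squared singular values of $Z=\begin{pmatrix}C\\B^\top\end{pmatrix}$, and

$$Z^+=\begin{pmatrix}I&-\eta G\\-\eta G^\top&I\end{pmatrix}Z .$$

Thus $s_i^+\le(1+\eta)^2s_i$, and so $S_j^+\le2S_j$. Also $S_{j+1}\le S_j$. Condition (i) therefore holds for any $K\ge256r$.

*Step 3: condition (ii) of Lemma B.3.* At a time before success, let $J$ be the largest index for which the time is $J$-quiet. Let $j\le J$. The time is then $j$-quiet, so $Y_j=\Psi_j\ge S_j/2$ by (B3).

If $\Psi_j^+\ge S_j^+/16$, then $Y_j^+\le\Psi_j^+$ and (B4) applies. Otherwise $Y_j^+\le S_j/8\le Y_j/4$, while $(\rho^+)^2-\rho^2\le4\eta\rho\le Y_j/4$. In both cases, $Y_j+\rho^2$ drops by at least

$$\tfrac12\min\{\eta\gamma\bar\omega,\ Y_j\}\ \ge\ \tfrac12\eta\gamma\rho .$$

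Maximality of $J$ gives $\delta_{J+1}\le\bar\omega/\alpha$. Since $\Lambda_J\le r\delta_{J+1}+2\omega$, (B3) yields $Y_J\le(2r/\alpha+6)\bar\omega$. The drop at level $J$ is therefore at least a fixed fraction of $Y_J$.

So condition (ii) holds with $K$ depending only on $r$, $\eta$ and $\gamma$. Apply Lemma B.3 to any finite $n\le T(\eta)$, and use $Y_0(0)\le8r(N_0+32\eta\rho_0)$. ∎

### B.5 Proof of Theorem 4.8

Let $\Phi=N+2\|\Delta\|_*+\rho^2\ge1$ and $q=\eta^2\sigma^2/3$. Apply Lemma B.1 to $(\hat G,\hat v)$. The noise condition gives $\mathbb ED\ge\sigma^2N$, and $\Phi-\rho^2\le3N$. Hence, before success and conditionally on the past,

$$\mathbb E\,\Phi^+\le\Phi-q(\Phi-\rho^2)-3\eta\gamma\rho. \tag{B5}$$

*Step 1: geometric decay.* Let $t_1=\lceil q^{-1}\log(1+3N_0)\rceil$ and $R=\rho_0+2\eta t_1$. Then $\rho_t\le R$ for $t\le t_1$. By (B5), the numbers $a_t=\mathbb E[\Phi_t\mathbf 1_{T>t}]$ satisfy $a_{t+1}\le(1-q)a_t+qR^2$ for $t<t_1$. Since $a_0\le3N_0+R^2$, we get $a_{t_1}\le1+R^2$.

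*Step 2: the remaining time.* The drift in (B5) is at least $\min\{q\Phi/2,\ 2\eta\gamma\sqrt\Phi\}$, as one sees by comparing $\rho^2$ with $\Phi/2$. The function

$$F(x)=\frac2q\log x+\frac{\sqrt x}{\eta\gamma}$$

is nonnegative, increasing and concave on $[1,\infty)$. Its derivative at $\Phi$ times this drift is at least $1$. So $\mathbb EF(\Phi^+)\le F(\Phi)-1$ before success.

Summing from $t_1$ and applying Jensen's inequality gives

$$\mathbb E(T-t_1)_+\le\mathbb E\big[F(\Phi_{t_1})\mathbf 1_{T>t_1}\big]\le F(1+a_{t_1})\le F(3R^2).$$

Thus $\mathbb ET\le t_1+F(3R^2)$. Substituting $t_1$ and $R$ gives the stated bound. ∎
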